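# A Short Proof of the Consistency and Asymptotic Normality of Weighted Least Squares Estimators for the Two Dimensional Sinusoidal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kundu and Grover showed that the weighted least squares estimators (WLSEs) of the parameters of a two dimensional (2-D) sinusoid are strongly consistent and asymptotically normal. We give a short proof of this result. The errors are independent and identically distributed with mean zero and finite variance, the signal is non-zero, the amplitudes range over a bounded set, and the true frequencies lie in $(0,\pi)$. The weight function is continuous, non-negative and not identically zero, so that, unlike in the original theorem, it may vanish on a part of the image. The two sides of the image may grow at unrelated rates. The proof rests on one inequality, obtained by cutting each row of the image into blocks. It uses no truncation, exponential inequality, grid of frequencies or polynomial approximation. The same argument covers a known number of components with distinct frequency pairs.

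**Key Words and Phrases:** Two dimensional sinusoidal model; weighted least squares; blocking; strong consistency; asymptotic normality.

**AMS Subject Classifications:** 62F12, 62J02, 62M40.

## 1 Introduction

Suppose that an $M\times N$ image is generated by the 2-D sinusoidal model

$$
y(m,n)=A^0\cos(m\mu^0+n\lambda^0)+B^0\sin(m\mu^0+n\lambda^0)+X(m,n);\qquad 1\le m\le M,\ 1\le n\le N. \tag{1}
$$

The errors $X(m,n)$ are independent and identically distributed (i.i.d.) with mean zero and finite variance $\sigma^2$. The amplitudes $A^0,B^0$ and the frequencies $\mu^0,\lambda^0$ have to be estimated.

In one dimension the large sample theory goes back to Walker [16] and Hannan [4]. For unweighted estimators in two dimensions, under various assumptions on the noise, see Rao et al. [13], Kundu and Gupta [11], Kundu and Nandi [12], Kliger and Francos [8], Ivanov and Malyar [6] and Ivanov and Lymar [5]. Roy et al. [14] studied least absolute deviation estimators. Weights appear in one dimension as data tapers in Chen et al. [2], and as a protection against outliers in Kundu [9]. Kundu and Grover [10] introduced the WLSEs for model (1). Their main result, Theorems 1–4 of [10], is that the WLSEs are strongly consistent and asymptotically normal for every continuous, strictly positive weight function.

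The proof in [10], which is the only proof of this result known to us, has three laborious parts. First, the Fourier transform of the weighted noise is shown to be uniformly small. This takes a truncation at the level $(mn)^{3/4}$, a count of lattice points, an exponential inequality and a fine grid of frequencies. Second, trigonometric limits are obtained for polynomial weights and carried over to continuous weights by approximation. Third, the parameter space is split into four regions for consistency, and ten second derivatives are computed for normality. Moreover, the limit of the normalized Hessian at an intermediate point is deduced there from consistency alone. That step requires the finer property $M(\widehat\mu-\mu^0)\to0$, $N(\widehat\lambda-\lambda^0)\to0$.

Our purpose is to prove the whole result by a shorter route. The contributions are as follows. (a) One block inequality replaces the first two parts. With short blocks it controls the noise by second moments only, and with long blocks it gives all the trigonometric limits. (b) The signal is written as a slowly varying complex envelope times a fixed oscillation. A single limit formula then gives consistency with the finer property above, and both matrices in the asymptotic covariance. (c) At no extra cost, the weight function is allowed to vanish. The only limit theorems of probability that we quote are those of Lindeberg–Feller and Slutsky.

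The separate ingredients are classical. Bounding a periodogram by sample autocovariances is the device of Walker [16], and the finer form of consistency is due in one dimension to Walker [16] and Hannan [4]. Lemma 2 below is a weighted two-parameter relative of the uniform Wiener–Wintner theorem, see Bourgain [1], whose usual proof also works with a window of fixed length. Passing to fixed blocks is familiar from subadditive ergodic theory, see Kingman [7], and the use of monotonicity along a geometric subsequence is familiar from Etemadi [3]. The simplification lies in the combination: Walker's bound is applied to blocks of fixed length rather than to the whole sample. The resulting variables are i.i.d. and depend on neither the weights nor the sample size.

Section 2 defines the WLSEs, and Section 3 states their large sample properties. Section 4 deals with several components, and Section 5 concludes. The proofs are in the Appendices.

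## 2 Weighted Least Squares Estimators

Write $\boldsymbol\theta=(A,B,\mu,\lambda)^\top$, and let $\boldsymbol\theta^0$ be its true value. For a fixed $R>0$ the parameter space is $\boldsymbol\Theta=(-R,R)^2\times(0,\pi)^2$. Given a weight function $w$ on $[0,1]^2$, put

$$
Q(\boldsymbol\theta)=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N w\Big(\frac mM,\frac nN\Big)\big(y(m,n)-A\cos(m\mu+n\lambda)-B\sin(m\mu+n\lambda)\big)^2. \tag{2}
$$

The WLSE $\widehat{\boldsymbol\theta}=(\widehat A,\widehat B,\widehat\mu,\widehat\lambda)^\top$ is any measurable choice of a minimizer of $Q$ over the closure $\overline{\boldsymbol\Theta}$. Taking the closure only ensures existence. A minimizer over $\boldsymbol\Theta$ is also a minimizer over $\overline{\boldsymbol\Theta}$, and Theorem 1 shows that almost surely $\widehat{\boldsymbol\theta}\in\boldsymbol\Theta$ for all large $M$ and $N$. Like the proofs in [10], ours concern the exact minimizer of (2).

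## 3 Large Sample Properties of the WLSEs

All limits are taken as $\min\{M,N\}\to\infty$, with no restriction on $M/N$.

**Assumption 1:** $\boldsymbol\theta^0\in\boldsymbol\Theta$ and $(A^0,B^0)\ne(0,0)$.

**Assumption 2:** The variables $X(m,n)$, $m,n\ge1$, are i.i.d. with mean zero and variance $\sigma^2<\infty$.

**Assumption 3:** The function $w$ is continuous and non-negative on $[0,1]^2$, and is not identically zero.

**Theorem 1:** If Assumptions 1–3 hold, then almost surely

$$
\big(\widehat A-A^0,\ \widehat B-B^0,\ M(\widehat\mu-\mu^0),\ N(\widehat\lambda-\lambda^0)\big)\longrightarrow\mathbf 0. \tag{3}
$$

In particular, $\widehat{\boldsymbol\theta}$ is strongly consistent.

**Proof:** Given in Appendix A. ∎

To describe the limit distribution, let

$$
u_{ab}=\int_0^1\!\!\int_0^1s^at^b\,w(s,t)\,ds\,dt,\qquad v_{ab}=\int_0^1\!\!\int_0^1s^at^b\,w^2(s,t)\,ds\,dt,
$$

$$
\boldsymbol D=\sqrt{MN}\ \operatorname{diag}\{1,1,M,N\}. \tag{4}
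$$

With $r^2=(A^0)^2+(B^0)^2$, define

$$
\boldsymbol\Gamma=\begin{bmatrix}
u_{00}&0&B^0u_{10}&B^0u_{01}\\
0&u_{00}&-A^0u_{10}&-A^0u_{01}\\
B^0u_{10}&-A^0u_{10}&r^2u_{20}&r^2u_{11}\\
B^0u_{01}&-A^0u_{01}&r^2u_{11}&r^2u_{02}
\end{bmatrix}, \tag{5}
$$

and let $\boldsymbol\Sigma$ be the same matrix with each $u_{ab}$ replaced by $v_{ab}$.

**Theorem 2:** If Assumptions 1–3 hold, then $\boldsymbol\Gamma$ is positive definite and

$$
\boldsymbol D(\widehat{\boldsymbol\theta}-\boldsymbol\theta^0)\xrightarrow{d}N_4\big(\mathbf 0,\ 2\sigma^2\boldsymbol\Gamma^{-1}\boldsymbol\Sigma\boldsymbol\Gamma^{-1}\big).
$$

**Proof:** Given in Appendix A. ∎

Our assumptions follow from those of [10], where $A^0$ and $B^0$ are both non-zero and $0<\gamma<w\le1$. Hence Theorems 1 and 2 contain Theorems 1–4 of [10], for polynomial and general continuous weights alike. Since observations with weight zero do not enter (2), both theorems remain true when those observations are corrupted arbitrarily.

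## 4 Multicomponent 2-D Sinusoidal Model

For a known number $p$ of components the model is

$$
y(m,n)=\sum_{k=1}^p\big\{A_k^0\cos(m\mu_k^0+n\lambda_k^0)+B_k^0\sin(m\mu_k^0+n\lambda_k^0)\big\}+X(m,n). \tag{6}
$$

**Assumption 4:** Each $\boldsymbol\theta_k^0=(A_k^0,B_k^0,\mu_k^0,\lambda_k^0)^\top$ satisfies Assumption 1, and the $p$ pairs $(\mu_k^0,\lambda_k^0)$ are distinct.

The WLSE $(\widehat{\boldsymbol\theta}_1,\dots,\widehat{\boldsymbol\theta}_p)$ minimizes the analogue of (2) over $\overline{\boldsymbol\Theta}^{\,p}$. The criterion does not depend on the order of the components. We label them so that $\sum_k|\boldsymbol D(\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k^0)|^2$ is smallest, breaking ties by a fixed rule. Let $\boldsymbol\Gamma_k$ and $\boldsymbol\Sigma_k$ be the matrices of Section 3 formed with $A_k^0$ and $B_k^0$.

**Theorem 3:** If Assumptions 2–4 hold, then (3) holds almost surely for every component. The vectors $\boldsymbol D(\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k^0)$, $1\le k\le p$, converge jointly in distribution to independent $N_4(\mathbf 0,2\sigma^2\boldsymbol\Gamma_k^{-1}\boldsymbol\Sigma_k\boldsymbol\Gamma_k^{-1})$ vectors.

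**Proof:** Given in Appendix B. ∎

Suppose, as in [10], that $(A_k^0)^2+(B_k^0)^2$ is strictly decreasing in $k$. By consistency, our labelling then almost surely agrees, for all large $M$ and $N$, with the labelling by decreasing $\widehat A_k^2+\widehat B_k^2$. Thus Theorem 3 contains Theorems 5 and 6 of [10].

## 5 Conclusions

Under Assumptions 1–3, the strong consistency and asymptotic normality of the WLSEs follow from a block inequality and a change to local coordinates. The proof uses only the continuity of the weight function and two moments of the errors, and it extends to several components with distinct frequency pairs. We have not considered the sequential estimators of [10], or weights chosen from the data.

## Appendix A

For an array $\varphi$ write

$$
\langle\varphi\rangle=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N\varphi(m,n),\qquad\text{and let}\quad \chi_{\alpha,\beta}(m,n)=e^{i(m\alpha+n\beta)}.
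$$

Inside $\langle\cdot\rangle$, a function on $[0,1]^2$ is evaluated at $(s,t)=(m/M,n/N)$. Integrals without limits are over $[0,1]^2$. The letters $h,F,G$ denote continuous complex functions on $[0,1]^2$. We write $\|h\|$ for the maximum of $|h|$ and $\delta_h$ for the modulus of continuity of $h$.

Let $L\ge1$ be an integer. Cut each row $\{(m,n):1\le m\le M\}$ into $K=\lceil M/L\rceil$ consecutive blocks, all of length $L$ except possibly the last, which may be shorter. Replacing $h$ on each block $I$ by its value at the first point of $I$ gives the **block inequality**

$$
|\langle h\varphi\rangle|\le\delta_h\Big(\frac{L-1}M\Big)\langle|\varphi|\rangle+\frac{\|h\|}{MN}\sum_I\Big|\sum_{(m,n)\in I}\varphi(m,n)\Big|. \tag{7}
$$

Both lemmas come from (7).

**Lemma 1:** Let $\alpha$ and $\beta$ be allowed to depend on $(M,N)$. Then $\langle h\chi_{\alpha,\beta}\rangle\to0$ along any sequence on which $\rho=\max\{M|\sin(\alpha/2)|,\,N|\sin(\beta/2)|\}\to\infty$.

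**Proof:** We claim that for every integer $J\ge1$,

$$
|\langle h\chi_{\alpha,\beta}\rangle|\le\delta_h(1/J)+J\|h\|/\rho .
$$

By the symmetry between $m$ and $n$, we may assume that $\rho=M|\sin(\alpha/2)|$. Apply (7) with $L=\lceil M/J\rceil$. There are at most $JN$ blocks, and each block sum is a geometric sum of modulus at most $1/|\sin(\alpha/2)|$. This proves the claim. Now let $\rho\to\infty$ and then $J\to\infty$. ∎

Put $\chi=\chi_{\mu^0,\lambda^0}$. Since $\sin\mu^0\ne0$, Lemma 1 gives $\langle FG\chi^2\rangle\to0$. The identity

$$
2\operatorname{Re}(a)\operatorname{Re}(b)=\operatorname{Re}(a\bar b)+\operatorname{Re}(ab) \tag{8}
$$

and the convergence of Riemann sums therefore yield

$$
\big\langle\operatorname{Re}(F\chi)\operatorname{Re}(G\chi)\big\rangle\longrightarrow\frac12\int\operatorname{Re}(F\overline G). \tag{9}
$$

**Lemma 2:** Under Assumption 2, with probability one, $\ \sup_{\alpha,\beta}|\langle hX\chi_{\alpha,\beta}\rangle|\to0$ for every continuous $h$.

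**Proof:** We begin with a crude law of large numbers. Let $Y(k,n)\ge0$, $k,n\ge1$, be i.i.d. with finite variance, and let $\overline Y_{K,N}$ be their average over $k\le K$, $n\le N$. Then

$$
E\sum_{a,b\ge0}\big(\overline Y_{2^a,2^b}-EY\big)^2=\operatorname{Var}(Y)\sum_{a,b\ge0}2^{-a-b}<\infty,
$$

so $\overline Y_{2^a,2^b}\to EY$ almost surely. As $Y\ge0$, an average is at most four times the average obtained by rounding $K$ and $N$ up to powers of two. Hence

$$
\limsup_{\min\{K,N\}\to\infty}\overline Y_{K,N}\le4\,EY\qquad\text{a.s.} \tag{10}
$$

Now fix $L$. For $1\le\ell\le L$ define

$$
Y_\ell(k,n)=\sup_\alpha\Big|\sum_{j=1}^{\ell}X_je^{ij\alpha}\Big|,\qquad\text{where } X_j=X((k-1)L+j,\,n).
$$

For each $\ell$ these variables are i.i.d., because they are built from disjoint blocks. Expanding the square gives

$$
Y_\ell^2\le\sum_{j=1}^{\ell}X_j^2+2\sum_{d=1}^{\ell-1}\Big|\sum_{j=1}^{\ell-d}X_jX_{j+d}\Big|.
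$$

For fixed $d\ge1$, the products $X_jX_{j+d}$ are uncorrelated, with mean zero and variance $\sigma^4$. So each modulus on the right has mean at most $\sigma^2\sqrt L$, and

$$
EY_\ell^2\le3\sigma^2L^{3/2},\qquad EY_\ell\le2\sigma L^{3/4}. \tag{11}
$$

Apply (7) with $\varphi=X\chi_{\alpha,\beta}$. The factor $e^{in\beta}$ is constant on each block. Hence, for all $\alpha$ and $\beta$, the sum over the $k$-th block of row $n$ has modulus at most $Y_\ell(k,n)$, where $\ell$ is the length of that block. At most two lengths occur, so

$$
\sup_{\alpha,\beta}|\langle hX\chi_{\alpha,\beta}\rangle|\le\delta_h\Big(\frac LM\Big)\langle|X|\rangle+\frac{2K\|h\|}{M}\max_{1\le\ell\le L}\ \frac1{KN}\sum_{k=1}^K\sum_{n=1}^NY_\ell(k,n).
$$

The first term tends to zero almost surely, by (10) applied to $|X|$. Since $K/M\to1/L$, (10) and (11) show that the upper limit of the second term is almost surely at most $16\sigma\|h\|L^{-1/4}$. We have used (10) for countably many arrays, none of which depends on $h$. Letting $L\to\infty$ completes the proof. ∎

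We now pass to the local parameter

$$
z=\big(A-A^0,\ B-B^0,\ M(\mu-\mu^0),\ N(\lambda-\lambda^0)\big)^\top,
$$

and write $\widehat z$ for its value at $\widehat{\boldsymbol\theta}$. Thus $\boldsymbol D(\widehat{\boldsymbol\theta}-\boldsymbol\theta^0)=\sqrt{MN}\,\widehat z$. Put $c=A-iB$, and define $c^0\neq0$ and $\widehat c$ in the same way. The signal with parameter $\boldsymbol\theta$ is

$$
f_z=\operatorname{Re}(c\,\chi_{\mu,\lambda})=\operatorname{Re}(F_z\chi),\qquad\text{where}\quad F_z(s,t)=(c^0+z_1-iz_2)\,e^{i(z_3s+z_4t)}. \tag{12}
$$

The envelope $F_z$ does not depend on $M$ or $N$. We have $F_0\equiv c^0$ and $y=f_0+X$.

**Proof of Theorem 1:** Fix an outcome for which the conclusion of Lemma 2 holds. Expanding $Q(\widehat{\boldsymbol\theta})\le Q(\boldsymbol\theta^0)$ and using that $\widehat c$ is bounded, we obtain

$$
\langle w(f_{\widehat z}-f_0)^2\rangle\le2\langle wX(f_{\widehat z}-f_0)\rangle\le2(|\widehat c|+|c^0|)\sup_{\alpha,\beta}|\langle wX\chi_{\alpha,\beta}\rangle|\longrightarrow0. \tag{13}
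$$

Every sequence of sample sizes with $\min\{M,N\}\to\infty$ has a subsequence on which either $|\widehat z|\to\infty$ or $\widehat z$ has a finite limit $z$. It suffices to exclude the first case, and to show that $z=0$ in the second.

*Case 1: $|\widehat z|\to\infty$.* The amplitudes are bounded, so $M|\widehat\mu-\mu^0|+N|\widehat\lambda-\lambda^0|\to\infty$. By (8),

$$
2\langle wf_{\widehat z}f_0\rangle=\operatorname{Re}\Big(\widehat c\ \overline{c^0}\,\langle w\chi_{\widehat\mu-\mu^0,\,\widehat\lambda-\lambda^0}\rangle+\widehat c\,c^0\,\langle w\chi_{\widehat\mu+\mu^0,\,\widehat\lambda+\lambda^0}\rangle\Big).
$$

Lemma 1 applies to the first average because $|\sin(x/2)|\ge|x|/\pi$ for $|x|\le\pi$. It applies to the second because $\widehat\mu+\mu^0$ stays in the compact subset $[\mu^0,\mu^0+\pi]$ of $(0,2\pi)$. Hence $\langle wf_{\widehat z}f_0\rangle\to0$, and by (9),

$$
\langle w(f_{\widehat z}-f_0)^2\rangle\ge\langle wf_0^2\rangle-2\langle wf_{\widehat z}f_0\rangle\longrightarrow\frac12|c^0|^2\int w>0.
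$$

This contradicts (13).

*Case 2: $\widehat z\to z$.* Then $F_{\widehat z}\to F_z$ uniformly on $[0,1]^2$, so (13) and (9) give

$$
0=\lim\,\langle w(f_{\widehat z}-f_0)^2\rangle=\frac12\int w\,|F_z-c^0|^2 .
$$

By Assumption 3, $w>0$ on some open disc, and $F_z=c^0\neq0$ on that disc. Differentiating in $s$ and $t$ gives $z_3=z_4=0$, and then $z_1=z_2=0$. ∎

**Proof of Theorem 2:** Let $\nabla$ denote differentiation in $z$, and put

$$
\psi=\nabla F_z\big|_{z=0}=(1,\,-i,\ ic^0s,\ ic^0t)^\top,\qquad g=\nabla f_z\big|_{z=0}=\operatorname{Re}(\psi\chi).
$$

Since $ic^0=B^0+iA^0$, comparison with (5) shows that $\boldsymbol\Gamma=\int w\operatorname{Re}(\psi\overline\psi^\top)$ and $\boldsymbol\Sigma=\int w^2\operatorname{Re}(\psi\overline\psi^\top)$. Therefore (9) gives

$$
\langle wgg^\top\rangle\to\tfrac12\boldsymbol\Gamma,\qquad\langle w^2gg^\top\rangle\to\tfrac12\boldsymbol\Sigma. \tag{14}
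$$

For real $x\ne0$, the affine function $x^\top\psi=x_1-ix_2+ic^0(x_3s+x_4t)$ cannot vanish on a disc. Hence $x^\top\boldsymbol\Gamma x=\int w|x^\top\psi|^2>0$.

The Hessian of $q(z)=\frac12Q(\boldsymbol\theta)=\frac12\langle w(y-f_z)^2\rangle$ is

$$
\nabla^2q(z)=\langle w\,\nabla f_z\nabla f_z^\top\rangle+\langle w(f_z-f_0)\nabla^2f_z\rangle-\langle wX\,\nabla^2f_z\rangle. \tag{15}
$$

Let $|z|\le1$. By (12), the first two derivatives of $f_z$ are bounded uniformly in $z,m,n,M,N$. So the first term in (15) is $\langle wgg^\top\rangle+O(|z|)$, and the second is $O(|z|)$. Each entry of $\nabla^2f_z$ has the form $\operatorname{Re}(\kappa s^at^b\chi_{\mu,\lambda})$, where $a+b\le2$ and $\kappa$ is bounded and does not depend on $(m,n)$. By Lemma 2 with $h=ws^at^b$, the third term almost surely tends to zero, uniformly in $|z|\le1$. As $\widehat z\to0$ by Theorem 1, it follows from (14) that

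$$
H:=\int_0^1\nabla^2q(\tau\widehat z)\,d\tau\longrightarrow\tfrac12\boldsymbol\Gamma\qquad\text{a.s.}
$$

Almost surely, for all large $M$ and $N$, the matrix $H$ is invertible and $\widehat{\boldsymbol\theta}$ is an interior minimizer. Then $0=\nabla q(\widehat z)=\nabla q(0)+H\widehat z$, where $\nabla q(0)=-\langle wXg\rangle$. That is,

$$
\boldsymbol D(\widehat{\boldsymbol\theta}-\boldsymbol\theta^0)=H^{-1}\sqrt{MN}\,\langle wXg\rangle. \tag{16}
$$

We use the Lindeberg–Feller theorem [15, Proposition 2.27]: the row sums of a triangular array of independent centred random vectors $\xi$ converge in distribution to $N(\mathbf 0,V)$, provided that $\sum\operatorname{Cov}(\xi)\to V$ and $\sum E\big[|\xi|^2\mathbf 1\{|\xi|>\epsilon\}\big]\to0$ for each $\epsilon>0$.

The vector $\sqrt{MN}\,\langle wXg\rangle$ is the sum of the $MN$ independent centred vectors $\xi=wXg/\sqrt{MN}$. Their covariances add up to $\sigma^2\langle w^2gg^\top\rangle$, which tends to $\frac12\sigma^2\boldsymbol\Sigma$ by (14). Also $|wg|\le C$ for a constant $C$, so the Lindeberg sum is at most

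$$
C^2E\big[X(1,1)^2\,\mathbf 1\{C|X(1,1)|>\epsilon\sqrt{MN}\}\big]\longrightarrow0 .
$$

Thus $\sqrt{MN}\,\langle wXg\rangle\xrightarrow{d}N_4(\mathbf 0,\frac12\sigma^2\boldsymbol\Sigma)$. By Slutsky's theorem, (16) converges in distribution to a centred normal vector with covariance

$$
(2\boldsymbol\Gamma^{-1})\big(\tfrac12\sigma^2\boldsymbol\Sigma\big)(2\boldsymbol\Gamma^{-1})=2\sigma^2\boldsymbol\Gamma^{-1}\boldsymbol\Sigma\boldsymbol\Gamma^{-1}.\qquad ∎
$$

## Appendix B

**Proof of Theorem 3:** Define $c_k^0$, $\chi_k$, the local parameter $z^{(k)}$ and the envelope $F_{k,z^{(k)}}$ from $\boldsymbol\theta_k^0$ as in Appendix A. Put $z=(z^{(1)},\dots,z^{(p)})$ and $f_z=\sum_k\operatorname{Re}(F_{k,z^{(k)}}\chi_k)$. Our labelling is the one that minimizes $|\widehat z|$. For $j\neq k$, Assumption 4 allows us to apply Lemma 1 to both $\chi_j\overline{\chi_k}$ and $\chi_j\chi_k$. So (8) gives

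$$
\big\langle\operatorname{Re}(F\chi_j)\operatorname{Re}(G\chi_k)\big\rangle\longrightarrow0,\qquad j\ne k. \tag{17}
$$

Fix an outcome for which the conclusion of Lemma 2 holds. Then (13) holds, with $\sum_k(|\widehat c_k|+|c_k^0|)$ in place of $|\widehat c|+|c^0|$. From any sequence of sample sizes with $\min\{M,N\}\to\infty$, extract a subsequence on which each of the $p^2$ numbers

$$
d_{jk}=M|\widehat\mu_j-\mu_k^0|+N|\widehat\lambda_j-\lambda_k^0|
$$

converges in $[0,\infty]$.

Fix $k$ and let $\varphi_k=\operatorname{Re}(c_k^0\chi_k)$. By (13), the Cauchy–Schwarz inequality, (9) and (17),

$$
\lim\,\langle wf_{\widehat z}\varphi_k\rangle=\lim\,\langle wf_0\varphi_k\rangle=\frac12|c_k^0|^2\int w>0.
$$

If $d_{jk}\to\infty$ for every $j$, the computation of Case 1, applied to each estimated component, would make this limit zero. So $d_{j(k),k}$ is bounded for some $j(k)$. Since the true frequency pairs are distinct, the map $k\mapsto j(k)$ is injective, and hence a permutation. After relabelling by this permutation the local parameter is bounded. Therefore $\widehat z$ is bounded under our labelling too.

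Pass to a further subsequence on which $\widehat z\to z$. Then (13), (9) and (17) give

$$
\sum_{k=1}^p\int w\,|F_{k,z^{(k)}}-c_k^0|^2=0,
$$

and $z=0$ as in Case 2. This proves that $\widehat z\to0$ almost surely.

Finally, $g=\nabla f_z|_{z=0}$ now has $4p$ entries. By (9) and (17), the limits (14) hold with $\boldsymbol\Gamma$ and $\boldsymbol\Sigma$ replaced by the block diagonal matrices $\operatorname{diag}\{\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_p\}$ and $\operatorname{diag}\{\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_p\}$. Each entry of $\nabla^2f_z$ is zero or comes from a single component, so it has the same form as before. The proof of Theorem 2 from (15) onwards therefore applies unchanged, and gives the stated normal limit with block diagonal covariance. ∎
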